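# Blind Negotiation Cannot Stall BLMA at Small Concession Steps, but a Stopwatch Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the blind matching algorithm (BLMA) of Hamza and Shamma, in which single agents concede in steps of size $\delta$ and newly matched agents divide their gains by an unspecified rule. We ask how long that rule can delay $\epsilon$-pairwise stability. Call a rule blind if it uses only the identities, aspirations and records of past deals of the two negotiators. We prove that, with the market and $\epsilon$ fixed and $\delta$ small enough, every blind rule gives an expected convergence time polynomial in $1/\delta$. The exponent may depend on the market. Suppose further that a coin selects just one agent to concede when two singles fail to agree, and that $\delta$ is below an explicit inverse-polynomial threshold. Then the time is polynomial in all parameters, and at most cubic in $1/\delta$ up to logarithms. In contrast, agents who can time their own searches can stall a two-by-two market for $e^{\Omega(1/\delta)}$ stages in expectation. The upper bounds hold for arbitrary agreement functions.

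## I. Introduction

In a two-sided market with non-transferable utility, a pair of agents may divide the benefit of a match in many ways, and payoffs have no common unit. Hamza and Shamma [1] describe such a market by agreement functions, which record the aspiration levels that each pair can meet. Their algorithm, BLMA, lets random pairs meet. A pair that can raise both aspirations by $\epsilon$ may match. When a pair cannot, its single members lower their aspirations by $\delta<\epsilon$. They prove convergence to an $\epsilon$-pairwise stable state with probability one.

BLMA leaves the new aspirations of a matched pair to the negotiators. The convergence proof tolerates this freedom because it needs only one favorable sequence of meetings. However, that sequence may have probability exponentially small in $1/\delta$. We ask whether this reflects a real power of the negotiators. *How long can a negotiation rule keep the market from settling, and what must it know in order to do so?*

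There is reason to expect long delays. The singles of each side push the aspirations of the other side upward. For small $\delta$ they concede at almost deterministic speeds, so the two sides can chase each other around a cycle. Moreover, a rule that sets aspirations also sets the lengths of later searches.

We show that this control cannot produce exponential delay if the negotiators know only their aspirations and their records of past deals. In a fixed market with small $\delta$, every such rule converges in time polynomial in $1/\delta$ (Theorem 1). After a one-line change to the algorithm, and for $\delta$ below an explicit threshold, the bound is polynomial in the market size as well (Theorem 2). If each agent can also count the stages of its own search, four agents suffice for exponential delay (Theorem 3).

The upper bounds use no welfare function. We show that the moves of the two sides commute until two singles can agree. A blind rule therefore has no force with which to hold the sides in step, and random activation pulls them apart.

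Section II discusses earlier work. Section III gives the model, the theorems and their common ingredients. Sections IV and V prove the upper bounds, Section VI treats the two-by-two market, and Section VII concludes.

## II. Related Literature

### A. Related Work in Matching Theory

Roth and Vande Vate [2] proved that randomly chosen blocking pairs lead to a stable marriage. Ackermann et al. [3] showed that random better and best responses can take time exponential in the number of agents. Rudov [4] obtained exponential delays even when the stable matching is unique. In these processes a displaced agent forgets its last payoff, whereas in BLMA it concedes gradually from that payoff.

Procedures in which both sides propose can cycle. Dworczak [5] enforces termination by compensation chains, and Tziavelis et al. [6] do so by controlling the proposal process. The algorithms studied here have no such coordination.

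### B. Related Work on Aspiration Dynamics

BLMA extends the dynamics of Nax and Pradelski [7] for assignment games. Hamed and Shamma [8] prove almost sure convergence of related dynamics for $B$-matchings, in which only the proposer concedes.

The closest rate results assume transferable utility. Pradelski [9] and Pradelski and Nax [10] obtain fast convergence from a market sentiment that temporarily favors one side. Leshno and Pradelski [11] show that memoryless dynamics can be exponentially slow, and that reservation values give polynomial time in homogeneous markets. Assadi et al. [12] prove polynomial convergence of a randomized double auction for a single good. Finster et al. [13] bound the distance to equilibrium prices in trading networks. Our upper bounds require neither transfers nor a market-wide signal, and they are uniform over blind rules.

We borrow the device of drawing moves in advance from Diaconis and Fulton [14]. The principle that a symmetry prevents locking in low dimension is familiar from the Mermin–Wagner theorem [15]. No result of either paper is used.

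## III. Context-free BLMA with Blind Negotiation

### A. Setup

The sides $\mathcal K$ and $\mathcal L$ have $K$ and $L$ agents, and $n=\max(K,L)$. Agent $j$ has an aspiration $c_j\in[0,\gamma]$, written $a_k$ for $k\in\mathcal K$ and $b_\ell$ for $\ell\in\mathcal L$.

**Definition 1** ([1]). *A **matching problem** gives each pair a function $\mathcal A_{k\ell}:\mathbb R_+^2\to\{0,1\}$ that is nonincreasing in both arguments and vanishes when either is at least $\gamma$. The pair is **agreeable** if $\mathcal A_{k\ell}(a_k,b_\ell)=1$, and it **blocks** if $\mathcal A_{k\ell}(a_k+\epsilon,b_\ell+\epsilon)=1$. A state is **$\epsilon$-pairwise stable** if matched pairs are agreeable, no pair blocks, and all singles have aspiration zero.*

Throughout, $0<2\delta\le\epsilon\le\gamma$. Initially matched pairs, if there are any, are agreeable.

### B. BLMA Algorithm

Each stage proceeds as follows.

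1. A uniformly random pair $(k,\ell)$ meets. An independent coin $\chi$ equals $1$ with probability $\eta\in(0,1]$.
2. If the pair blocks and $\chi=1$, it makes a **deal**. The two agents match and choose agreeable aspirations $a'\ge a_k+\epsilon$ and $b'\ge b_\ell+\epsilon$. Abandoned partners become single and keep their aspirations.
3. If the pair does not block, each of its single members **concedes**: $c_j\leftarrow\max(c_j-\delta,0)$.

We also study **C-BLMA**. It differs only when two singles meet and do not block, in which case a fair coin selects one of them to concede.

**Definition 2.** *Each agent has a memory, which changes only in its own deals. A negotiation rule is **blind** if the new aspirations and memories are a fixed measurable function of an independent random seed and of the identities, aspirations and memories of the two agents. It is **timed** if it may also use the number of stages that each of them has spent single.*

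Blind agents may remember all their deals and pass on what they know. Their rule may be designed with full knowledge of the market and of $\delta$. They cannot count stages or observe other agents.

The convergence time is the number of stages until the state is $\epsilon$-pairwise stable. Our results are as follows.

**Theorem 1.** *There are $C,\delta_0>0$, depending only on $n,\gamma,\epsilon,\eta$, with the following property. If $\delta\le\delta_0$, then for every matching problem, blind rule and initial state, the expected convergence time of BLMA is at most $\delta^{-C}$.*

**Theorem 2.** *Let $\Gamma=2n\gamma/(\eta\delta)$ and $w=\lceil30n^2\eta^{-1}\ln\Gamma\rceil$. If $2w\delta\le\epsilon$, then for every matching problem, blind rule and initial state, the expected convergence time of C-BLMA is at most*
$$10^6\,\frac{n^7w^3\gamma^6}{\eta\,\epsilon^3\delta^3}.$$

The hypothesis holds when $\delta$ is a sufficiently small absolute multiple of $\eta\epsilon/\big(n^2\ln(2n\gamma/(\eta\epsilon))\big)$.

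**Theorem 3.** *There is a matching problem with $K=L=2$ and $\epsilon=1$, and an initial state with no matches, such that the following holds for BLMA and for C-BLMA. For fixed $\eta$ and $\delta\to0$,*

*(a) some blind rule has expected convergence time $\Omega(\delta^{-2})$;*

*(b) some timed rule has expected convergence time $e^{\Omega(1/\delta)}$.*

### C. Commuting Moves

We first dispose of deals between two agents who are both matched. Put $w_0=\lfloor\epsilon/(2\delta)\rfloor$.

**Claim 1.** *Suppose that, during the first $T$ stages, every pair meets with $\chi=1$ in every $w_0$ consecutive stages. Then no two matched agents block at any time $t\in[2\gamma/\delta,T]$.*

**Proof.** Suppose that $k$ and $\ell$ are matched, not necessarily to each other, and block at time $t$ with aspirations $a$ and $b$. Cut the past into windows of $w_0$ stages, going backward from $t$. An agent concedes at most $\epsilon/2$ per window. Hence a window containing one of its deals raises its aspiration by at least $\epsilon/2$.

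In the latest window, $a_k$ never exceeds $a$. Indeed, from any time in that window, either $k$ makes a later deal, which outweighs its later concessions, or it stays matched until $t$. Likewise $b_\ell\le b$. The pair therefore blocks throughout the window and makes a deal in it.

That window thus began with aspirations at most $a-\epsilon/2$ and $b-\epsilon/2$. So they are at most $a$ and $b$ throughout the preceding window, which also contains a deal of the pair. By induction, the $i$th window began with $a_k\le a-i\epsilon/2$. For $i=\lceil2\gamma/\epsilon\rceil$ this is negative, although $iw_0\le2\gamma/\delta\le t$. ∎

The **restricted process** ignores meetings of two matched agents. Its number $m$ of matched pairs never decreases. We use the following terms.

- A state is **hot** if two singles block.
- A side is **quiet** if its singles all have aspiration zero and block with nobody.
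- A state is **settled** if both sides are quiet.
- An **exit** is a state that is hot or settled.

**Claim 2.** *Suppose that from every state the restricted process reaches an exit within $T_1$ stages with probability at least $\theta$. Let*
$$T=\lceil2\gamma/\delta\rceil+\lceil8n^3/(\eta\theta)\rceil(T_1+1).$$
*If $Tn^2e^{-\eta w_0/n^2}\le1/4$, then the expected convergence time is at most $2T$.*

**Proof.** Start the restricted process from the state at time $\lceil2\gamma/\delta\rceil$, using the same random inputs. Settled states are absorbing for it. From a hot state, the next stage increases $m$ with probability at least $\eta/n^2$. Each block of $T_1+1$ stages therefore increases $m$ or ends settled with probability at least $\theta\eta/n^2$.

At most $n+1\le2n$ such successes are needed. By Markov's inequality, the process is settled at time $T$ with probability at least $3/4$. By a union bound, the hypothesis of Claim 1 also holds with probability at least $3/4$. When both events occur, the two processes coincide and the state at time $T$ is $\epsilon$-pairwise stable. This has probability at least $1/2$ from every initial state. ∎

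Until an exit is reached, $m$ is constant. Give the agents of each side numbered seats, with partners in equally numbered seats $1,\dots,m$. Seats and memories are part of the state.

A **$\mathcal K$-move** consists of a $\mathcal K$-seat $i$, an $\mathcal L$-seat $j$ at which it is aimed, a coin and a seed. It acts on a state that is not hot as follows. If $i\le m$, it does nothing. Otherwise the occupants $k$ and $\ell$ of the two seats meet.

- If they do not block, $k$ alone concedes.
- If they block and $\chi=1$, they make a deal, and $k$ exchanges seats with the former partner of $\ell$.
- If they block and $\chi=0$, nothing happens.

An **$\mathcal L$-move** is defined symmetrically. Claims 3 and 4 also hold with the sides exchanged.

**Claim 3.** *Assume a blind rule. Let $\alpha$ be a $\mathcal K$-move and $\beta$ an $\mathcal L$-move.*

*(i) If $z$ and $\beta z$ are not hot, then $\beta$ changes neither the singles of $\mathcal K$, nor the set of agents with whom each of them blocks, nor the seats, aspirations and memories of any of these agents.*

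*(ii) If $z$, $\alpha z$ and $\beta z$ are not hot, then $\beta\alpha z=\alpha\beta z$.*

**Proof.** The move $\beta$ affects only a single of $\mathcal L$ and, if it is a deal, one matched pair. Singles of $\mathcal L$ block with no single of $\mathcal K$ in either state.

Suppose $\beta$ is a deal. The abandoned agent of $\mathcal L$ is single in $\beta z$ and has kept its aspiration. It therefore blocks with no single of $\mathcal K$, before or after the move. The newly matched agent of $\mathcal L$ was single in $z$ and has raised its aspiration, so the same is true of it. This proves (i).

By (i) and its mirror image, each move is a concession, a deal or void regardless of whether the other precedes it. If both are deals, they concern different matched pairs, since the agent abandoned under $\beta$ blocks with no single of $\mathcal K$. The moves thus alter disjoint sets of agents. Each deal has the same inputs in either order, and blindness gives it the same outcome. ∎

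Put $Q=\lceil4n\gamma^2/(\epsilon\delta)\rceil$.

**Claim 4.** *A sequence of $\mathcal K$-moves applied to states that are not hot changes the state fewer than $Q$ times. If a state is not hot and $\mathcal K$ is not quiet, there are seats $i>m$ and $j$ at which every $\mathcal K$-move with $\chi=1$ changes the state.*

**Proof.** Aspirations in $\mathcal L$ never fall, so there are at most $n\gamma/\epsilon$ deals. The agents of $\mathcal K$ then have at most $2n\gamma/\epsilon$ spells as singles. Each spell contains at most $3\gamma/(2\delta)$ nonzero concessions. The total is less than $Q$.

For the second assertion, choose a blocking pair containing a single of $\mathcal K$ if there is one. Otherwise choose a single of $\mathcal K$ with positive aspiration, and any $j$. ∎

By Claim 3(i), moving $\mathcal K$ until it is quiet and then moving $\mathcal L$ until it is quiet always passes through an exit.

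## IV. BLMA with Simultaneous Concessions

This section proves Theorem 1. Constants depend only on $n,\gamma,\epsilon,\eta$, and $\delta$ is small. Put $N=\lceil1/\delta\rceil$ and $\Lambda=\ln N$. By Claim 2, it suffices to reach an exit from any state $z_0$ within $O(N^2)$ stages with probability at least $N^{-O(1)}$.

If $m=0$, every stage is a pair of concessions. If $m=\min(K,L)$, at most one side moves and Claim 4 applies. In both cases $O(N)$ stages suffice on average. We therefore assume that $1\le m<\min(K,L)$ and that $z_0$ is not an exit.

### A. Weighted Paths

A meeting of two singles moves both sides, which makes their random inputs dependent. We express this dependence by weights.

Let $x=1-m/K$, $y=1-m/L$ and $\nu=x+y-xy$, so that $x,y\in[1/n,1-1/n]$. We discard meetings of two matched agents. These occur independently with probability $1-\nu$ and cost only a constant factor in time. Let $z_0,z_1,\dots$ be the resulting states.

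Draw two independent i.i.d. **stacks**, $\alpha_1,\alpha_2,\dots$ of $\mathcal K$-moves and $\beta_1,\beta_2,\dots$ of $\mathcal L$-moves. The mover's seat is uniform among the single seats of its side, and the move is aimed at a uniform opposite seat.

A lattice path from $(0,0)$ defines a sequence of states starting at $z_0$. From $(r,s)$, an east step applies $\alpha_{r+1}$ and a north step applies $\beta_{s+1}$. A diagonal step makes the movers of both entries concede.

Call a side **busy** if one of its singles blocks, and **free** otherwise. Let $F=y$ if $\mathcal K$ is free in the current state. Otherwise let $F$ be the indicator that $\alpha_{r+1}$ is aimed at a single seat. Define $G$ from $\mathcal L$, $x$ and $\beta_{s+1}$ in the same way. Give the three steps the weights
$$\text{east: }\frac{x(1-F)}\nu,\qquad\text{north: }\frac{y(1-G)}\nu,\qquad\text{diagonal: }\frac{FG}\nu.\tag{1}$$
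The weight $W(\pi)$ of a path is the product of its step weights.

**Claim 5.** *Let $\varphi\ge0$ be a function of $u+1$ states that vanishes if any of them is an exit. Then*
$$\mathbb E\,\varphi(z_0,\dots,z_u)=\mathbb E\sum_{\pi\text{ with }u\text{ steps}}W(\pi)\,\varphi(\text{states along }\pi).$$

**Proof.** Fix $\pi$. The weight of a step depends only on the current state and on the previously unused entries that the step consumes. The variables $F$ and $G$ are conditionally independent with means $y$ and $x$. The mean weights are thus $x(1-y)/\nu$, $(1-x)y/\nu$ and $xy/\nu$, which are the probabilities of the three kinds of meeting.

If $\mathcal K$ is busy, the factor $1-F$ conditions an east step on being aimed at a matched agent. If $\mathcal K$ is free, the effect of the step does not depend on its aim. North steps are symmetric, and no weight biases a mover's seat. Each step therefore has the correct conditional law. Sum over $\pi$. ∎

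### B. The First Exit

A vertex has **level** $t=r+s$ and **offset** $X=r-pt$, where $p=x/(x+y)$. Let $H=A\Lambda$, with a large constant $A$ chosen later, and set
$$\mathcal R=\{(r,s)\in\mathbb Z_+^2:\ |X|\le\sqrt{t+H^2}\}.$$
The functions $pt\pm\sqrt{t+H^2}$ have increments in $(0,1)$. Hence $\mathcal R$ is the region between two east–north paths, its left and right borders. Any two coordinatewise ordered vertices of $\mathcal R$ are joined by an east–north path inside it.

By Claim 3(ii) and induction, every vertex of $\mathcal R$ has a state that does not depend on the path taken in $\mathcal R$. This holds up to and including the first level $t^*$ that contains an exit $v$. Below $t^*$, diagonal steps of positive weight respect these states, since both moves are then concessions in either order.

Call a column **busy** if $\mathcal K$ is busy at its vertices in $\mathcal R$ below level $t^*$. By Claim 3(i), these vertices all have the same status. Define busy rows using $\mathcal L$, and call all other rows and columns free. A **crossing** is a vertex in both a busy row and a busy column. Let $B_j$ count the busy lines that meet $\mathcal R$ at a level in $[jN,(j+1)N)$.

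**Claim 6.** *There are constants $C_1,C_2$, independent of $A$, such that with probability at least $1/2$,*
$$t^*\le C_1N^2,\qquad\max_{j\le C_1N}B_j\le C_2\Lambda,\qquad\sum_{j\le C_1N}B_j^6\le C_2N.\tag{2}$$

**Proof.** Take $D=\lceil8Qn^2/\eta\rceil=O(N)$. Follow a fixed path with $|X|\le1$ to level $4D^2$, then take $D$ east steps and $D$ north steps. This path stays in $\mathcal R$. By Claim 4 and Markov's inequality, it meets an exit with probability at least $3/4$. This gives the first bound.

The lowest vertex of each column lies on the right border. Follow that border until its first exit. Any $N$ consecutive steps contain $O(1)$ deals, because a deal raises the sum of aspirations by at least $2\epsilon$ and a concession lowers it by at most $\delta$. Each east step taken while $\mathcal K$ is busy is a deal with conditional probability at least $\eta/n^2$. The number of busy columns starting in $N$ given levels is therefore stochastically dominated by a sum of $O(1)$ geometric variables. The left border gives the same bound for rows.

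Below level $2C_1N^2$, each line meets $\mathcal R$ in only $O(N)$ levels. So the $B_j$ have uniformly exponential tails. A union bound and Markov's inequality give the remaining bounds with probability at least $3/4$. ∎

### C. Steering the Path

Put $R=\lceil10nH\rceil$.

**Claim 7.** *Let $A$ be a large enough constant and let the stacks satisfy (2). Consider the paths in $\mathcal R$, below level $t^*$, that end at a vertex from which $v$ is reached inside $\mathcal R$ by at most $R$ east and north steps. Their total weight is at least $N^{-O(1)}$.*

**Proof.** If $t^*\le R$, the empty path suffices, so assume otherwise. The weights (1) sum to one except at crossings, where their sum is at least $1/n$. Normalizing them defines a random walk, which we stop on reaching level at least $t^*-R$. It suffices to steer this walk, with probability $N^{-O(1)}$, to a suitable endpoint through only $O(\Lambda)$ crossings.

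Steps from vertices on no busy line are called free steps. They are i.i.d., and their offset increments have mean zero and positive variance. Any other step leaves a busy line with probability at least $1/n$, and a step from a crossing always does. By (2) and Hölder's inequality, the number of busy lines meeting $\mathcal R$ in $\Delta$ consecutive levels below $t^*$ is
$$O(\Lambda)\ \text{ if }\Delta\le N,\qquad O\big(\sqrt\Delta\,(\Delta/N^2)^{1/3}\big)\ \text{ if }\Delta\ge N.\tag{3}$$

*The guide.* Write $X(v)=\xi\sqrt{t^*+H^2}$ with $|\xi|\le1$. For $t\le t^*$ define
$$d(t)=H^2+\min(t,t^*-t),\qquad g(t)=\xi\big(\sqrt{t+H^2}-\sqrt{d(t)}\big),$$
and keep both constant beyond $t^*$. Then $g(0)=0$, $|g(t^*)-X(v)|\le H$, and $|g(t)-g(t')|\le2\sqrt{|t-t'|}$. A vertex below $t^*$ with $|X-g(t)|\le\sqrt{d(t)}$ lies in $\mathcal R$.

*The windows.* Call a level $t$ clean if $\mathcal R$ has no crossing at levels in $[t,t+\sqrt N]$ below $t^*$. Any $N$ consecutive levels contain $O(\Lambda^2)$ such crossings, and hence only $o(N)$ unclean levels.

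Fix a small constant $\kappa\in(0,1)$. Starting from $t_0=0$, put
$$\sigma_i^2=\min\big(d(t_i)/100,\ \kappa N^2\big),\qquad t_{i+1}\in[t_i+\sigma_i^2/2,\ t_i+\sigma_i^2],$$
choosing $t_{i+1}$ clean whenever $\sigma_i^2\ge N/2$. Consecutive values of $\sigma_i^2$ differ by at most one percent, and $O(\Lambda)$ windows $[t_i,t_{i+1}]$ cover $[0,t^*]$.

Call a window long if $\sigma_i^2\ge N$. Long windows start at clean levels. The other windows lie within $O(N)$ levels of $0$ or $t^*$. By (3), a path in $\mathcal R$ visits $O(\Lambda)$ crossings in all of those windows together.

*One window.* Write $\sigma=\sigma_i$, and suppose the walk enters the window with $|X-g(t_i)|\le2\sigma$. Draw the straight line from its entry offset to $g(t_{i+1})$. The line rises or falls by at most $4\sigma$.

Call the window successful if the walk stays within $\sigma$ of this line and, when the window is long, visits no crossing. Success gives $|X-g(t)|\le6\sigma\le\sqrt{d(t)}$ throughout, and it gives the entry condition for the next window. We show that success has probability bounded away from zero. In the following estimates, the walk is also stopped if it leaves $\mathcal R$.

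By Donsker's theorem, the free steps alone stay within $\sigma/2$ of the line with probability at least some $q_0>0$ depending only on $n$. By (3) and $\sigma\ge H/10$, the expected number of other steps is $O(\sigma(1/A+\kappa^{1/3}))$. For large $A$ and small $\kappa$, there are at most $\sigma/10$ of them except with probability $q_0/4$. The walk then stays within $\sigma$ of the line.

It remains to exclude crossings in a long window. Fix a crossing $q\in\mathcal R$ that lies $\Delta$ levels above the entry vertex, so that $\Delta\ge\sqrt N-1$. Until its first crossing, the walk can be generated from independent lists. One list holds the free steps. Each busy line has its own list, which ends with the step leaving that line and has mean length at most $n$.

If $q$ is the first crossing, the walk has used up the lists of all busy lines between its entry and $q$. It has also used initial parts of the lists of the row and column of $q$. By (3), there are $O(\sqrt\Delta)$ such lines. By Markov's inequality, their lists advance the level by more than $\Delta/2$ with probability $O(\Delta^{-1/2})$.

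Otherwise, given the busy lists, the partial sums of the free list must hit one of a specified set of vertices at levels at least $\Delta/2$. The size of this set is at most the product of two list lengths, whose mean is at most $n^2$. Each such vertex is hit with probability $O(\Delta^{-1/2})$. This is the usual binomial estimate for the number of east steps, given the positions of the diagonal steps. Thus $q$ is the first crossing with probability $O(\Delta^{-1/2})$.

Let the window start in the $j$th block of $N$ levels. Summing over $q$ and using Hölder's inequality with (2), the probability of a crossing is at most a constant times
$$\frac{\Lambda^2}{N^{1/4}}+\sum_{1\le h\le\sigma^2/N}\frac{B_{j+1+h}^2}{\sqrt{hN}}\ \le\ o(1)+O\big(N^{-1/2}\,N^{1/3}\,(\sigma^2/N)^{1/6}\big)=o(1)+O(\kappa^{1/6}),$$
where blocks above $t^*$ are omitted. For small $\kappa$, this probability is at most $q_0/4$. Each window therefore succeeds with conditional probability at least $q_0/2$.

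*The endpoint.* All windows succeed with probability at least $(q_0/2)^{O(\Lambda)}=N^{-O(1)}$. The walk then stops $R$ or $R-1$ levels below $v$, with offset within $4H$ of $X(v)$. Since $p$ and $1-p$ are at least $1/(2n)$, neither of its coordinates exceeds that of $v$. It is therefore joined to $v$ inside $\mathcal R$ as required. ∎

### D. Completing the Path

Call $(k,\ell)$ **near** if it blocks once $b_\ell$ is replaced by $\max(b_\ell-R\delta,0)$. Call a state **ripe** if $\mathcal K$ is quiet, or if the matching has an augmenting path whose unmatched pairs are near. Hot states are ripe. Lowering the aspirations of singles in $\mathcal L$ preserves ripeness.

Let $\psi(z)$ be the probability that a fresh stack of $\mathcal K$-moves leads from $z$ to a ripe state within $R$ moves.

**Claim 8.** *Let $z$ be a state that is not an exit.*

*(i) If given stacks lead from $z$ to an exit along some path of at most $R$ east and north steps, then their $\mathcal K$-moves alone reach a ripe state within $R$ moves.*

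*(ii) From $z$, the restricted process reaches an exit within $O(N)$ stages with probability at least $N^{-O(1)}\psi(z)$.*

**Proof.** (i) Take a shortest such path. All shorter paths avoid exits, so Claim 3(ii) lets us put its $\mathcal K$-moves first. Let $z'$ be the state that they reach. If the exit is settled, then $\mathcal K$ is quiet at $z'$ by Claim 3(i).

Suppose the exit is hot. During the $\mathcal L$-moves, aspirations in $\mathcal K$ do not fall and those in $\mathcal L$ fall by at most $R\delta$. Every pair that makes a deal is therefore near at $z'$, and so is the final blocking pair of singles. Adding that pair to the final matching gives a matching of size $m+1$. Its symmetric difference with the matching at $z'$ contains the required augmenting path.

(ii) With probability $x^R\ge n^{-R}$, each of the next $R$ stages involves a single seat of $\mathcal K$. Given this, and until the state is hot, these stages act as fresh $\mathcal K$-moves together with extra concessions by singles of $\mathcal L$. A ripe state is thus reached with probability at least $n^{-R}\psi(z)$.

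If $\mathcal K$ is then quiet, only $\mathcal L$-moves have any effect. Claims 3(i) and 4 give an exit within $O(N)$ stages with probability at least $1/2$.

Otherwise let $\ell_0,k_1,\ell_1,\dots,\ell_{h-1},k_h$ be the augmenting path, with $\ell_0$ and $k_h$ single. We prescribe meetings, stopping as soon as the state is hot. Let $\ell_0$ meet $k_h$ until $\ell_0$ blocks with $k_1$, which takes at most $R$ stages. Then let $\ell_0$ make a deal with $k_1$. This releases $\ell_1$ with its aspiration unchanged, and we repeat with $\ell_1$. The state is hot after at most $n(R+1)$ prescribed stages, each of probability at least $\eta/n^2$. Since $R=O(\Lambda)$, the assertion follows. ∎

We can now finish the proof of Theorem 1. Apply Claim 5 to $\psi$ evaluated at the last state. The entries not consumed by a path are independent of its weight and states. Claims 6, 7 and 8(i) therefore give
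$$\sum_{u\le C_1N^2}\mathbb E\big[\psi(z_u);\ \text{none of }z_0,\dots,z_u\text{ is an exit}\big]\ \ge\ N^{-O(1)}.$$
One term is itself at least $N^{-O(1)}$. By Claim 8(ii), an exit is reached within $O(N^2)$ stages with probability at least $N^{-O(1)}$. In Claim 2 we then have $T=N^{O(1)}$, while $w_0=\Omega(N)$. Its hypothesis holds for small $\delta$, and Theorem 1 follows. ∎

## V. BLMA with One Concession per Stage

This section proves Theorem 2. At a state that is not hot, each stage of restricted C-BLMA is a move of one side. We assign meetings of two matched agents to a side by a fair coin. With $x=1-m/K$ and $y=1-m/L$, a stage is a $\mathcal K$-move with probability
$$p=\tfrac12(1+x-y).$$
Since $|x-y|\le1-1/n$, we have $p(1-p)\ge1/(4n)$.

Up to the exit time $\tau$, the process is therefore generated by two independent i.i.d. stacks and an independent east–north walk. The walk steps east with probability $p$, and no weights are needed.

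Put $D=wQ$ and $T_1=192nD^3$. Call the stacks **good** if, among the first $T_1$ entries of each, every $w$ consecutive entries include every combination of a single seat, an opposite seat and $\chi=1$. Each combination has probability at least $\eta/(2n^2)$ per entry. Hence the stacks fail to be good with probability at most $2T_1n^2\Gamma^{-15}$.

Fix good stacks. By Claims 3(i) and 4, within their first $T_1$ entries, any $D$ consecutive $\mathcal K$-moves followed by $D$ consecutive $\mathcal L$-moves pass through an exit.

Paths that pass an exit on opposite sides may reach different states at the same vertex. We keep them apart by a tree of **fronts**. A front is an interval of vertices on one level, each labeled by a state that is not an exit. The root is the origin, labeled by the initial state, which we may assume is not an exit.

To find the children of a front, take an east step and a north step from each of its vertices. This gives an interval with one more vertex, called the expansion. Delete the vertices labeled by exits. The remaining maximal subintervals are the children.

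The labels are well defined. Two neighbors in a front have labels $\beta z$ and $\alpha z$, where $z$ labels their common predecessor in the parent front. Claim 3(ii) then applies to their common successor.

**Claim 9.** *A front at level at most $T_1$ has at most $2D$ vertices.*

**Proof.** Suppose it has $2D+1$ consecutive vertices. Its parent contains their $2D$ common predecessors, and so on down to a single vertex $2D$ levels below. This gives a triangle with consistent labels and no exit. The triangle contains a path of $D$ east steps followed by $D$ north steps, a contradiction. ∎

**Claim 10.** *Given good stacks, $\Pr(\tau>T_1)\le1/4$.*

**Proof.** Every walk that has not exited follows a unique branch of the tree. For a front $I$, let $f(r)$ be the probability of following its branch and arriving at its vertex with first coordinate $r$. On the expansion of $I$, the corresponding mass is
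$$\tilde f(r)=(1-p)f(r)+pf(r-1).$$
The children inherit restrictions of $\tilde f$. This averaging and restriction to intervals both preserve unimodality, so all these functions are unimodal.

Define $V(f)=\min_{\zeta\in\mathbb R}\sum_rf(r)(r-\zeta)^2$. Additivity of variance gives
$$V(\tilde f)=V(f)+p(1-p)\sum_rf(r).$$

Let $e$ be the mass of the exits in the expansion. Let $J$ be the child containing a chosen maximizer of $\tilde f$, with $J$ empty if that vertex is an exit. For every vertex outside $J$, some exit lies between it and the maximizer, endpoints included. By unimodality, that vertex has mass at most $e$. Claim 9 now gives
$$V(\tilde f)\le V(\tilde f|_J)+(2D+1)(2D)^2e\le V(\tilde f|_J)+12D^3e.$$

Let $V_t$ be the sum of $V$ over all fronts at level $t$. Then
$$V_{t+1}\ge V_t+p(1-p)\Pr(\tau>t)-12D^3\Pr(\tau=t+1).$$
Also $V_0=0$ and $V_{T_1}\le4D^2\Pr(\tau>T_1)$. Summing over $t<T_1$ yields
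$$\frac{T_1}{4n}\Pr(\tau>T_1)\le12D^3,$$
which is the claim. ∎

It remains to check the constants. The hypothesis $2w\delta\le\epsilon$ gives $w_0\ge w\ge21$, $\Gamma\ge84n/\eta$ and $D\le\Gamma^2$. With $\theta=1/2$, the horizon of Claim 2 satisfies
$$T_1\le T\le3300\,n^4D^3/\eta,\qquad2Tn^2\le\Gamma^{12}.$$
Thus the stacks are good with probability at least $3/4$, and Claim 10 justifies $\theta=1/2$. The remaining hypothesis of Claim 2 holds because $e^{-\eta w_0/n^2}\le\Gamma^{-30}$. Finally, $Q\le5n\gamma^2/(\epsilon\delta)$, so $2T$ is at most the stated bound. This proves Theorem 2. ∎

For example, consider a marriage market with utilities $u_{k\ell},v_{k\ell}\in\{1,\dots,n\}$. Let $(a,b)$ be agreeable when $a\le u_{k\ell}$ and $b\le v_{k\ell}$, and take $\epsilon=\eta=1$ and $\gamma=n+1$. Start with no matches, and let each deal set the aspirations equal to the utilities. An $\epsilon$-pairwise stable state is then a stable matching. With a suitable $\delta=\Theta(1/(n^2\log n))$, C-BLMA finds one in expected polynomial time, although both sides search at once and nobody coordinates them.

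## VI. Application: A Two-by-Two Market

This section proves Theorem 3. Number the agents modulo $4$, with $\mathcal K=\{0,2\}$ and $\mathcal L=\{1,3\}$. Let $\epsilon=1$ and $\gamma=14$. The pair $\{j,j+1\}$ is agreeable when $c_j\le2$ and $c_{j+1}\le13$. It therefore blocks when $c_j\le1$ and $c_{j+1}\le12$.

In a deal of this pair, call $j$ the proposer and $j+1$ the receiver. Both of our rules give the proposer aspiration $2$. Start with no matches and
$$(c_0,c_1,c_2,c_3)=(1,2,13,7).$$
With probability $\eta/4$, the first stage is a deal of $0$ and $1$. We condition on this event, call it deal $0$, and measure time from it.

### A. The Cycle

In the intended run, deal $i$ has proposer $-i$ and receiver $-i+1$. Before deal $i$, the singles are $-i$ and $-i-1$, and both matched agents have aspirations at least $2$. As long as $c_{-i-1}>1$, the state is not stable and the only pair that can block is $\{-i,-i+1\}$.

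The proposer of deal $i$ starts its search at deal $i-2$, or at time zero if $i\le2$. Write its starting aspiration as $1+h_i$. Then $h_1=6$ and $h_2=12$. For $i\ge3$, the value $h_i$ was set when this agent was the receiver of deal $i-3$.

A search has two parts. In the *descent*, the agent makes $\lceil h_i/\delta\rceil$ concessions, one with probability $\rho$ at each stage. Here $\rho=1/2$ for BLMA and $\rho=3/8$ for C-BLMA. The subsequent *wait* for the deal is geometric with parameter $\eta/4$.

Use $1/(\rho\delta)$ stages as the unit of time, and write the length of search $i$ as $h_i+e_i$. The deal times satisfy
$$\tau_i=\tau_{i-2}+h_i+e_i,\qquad\tau_{-1}=\tau_0=0.\tag{4}$$
We may define these searches for all $i$ from the meetings of the two single seats. The actual process follows them as long as each descent $i+1$ ends after deal $i$. This holds if every wait lasts at most one unit and $\tau_{i+1}-\tau_i\ge2$.

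Suppose $h_i\le12$. Given the past at the start of search $i$, the overrun $e_i$ has mean $O(\delta)$ and variance $O(\delta)$. By Chernoff bounds, with conditional probability $1-e^{-\Omega(1/\delta)}$ the search is **typical**, meaning that $|e_i|\le1/2$ and the wait lasts at most one unit.

### B. A Blind Rule

Give every receiver aspiration $13$. Then $h_i=12$ for $i\ge2$, and the overruns of each parity are independent. By (4), $\tau_i-6i$ is the sum of the overruns up to $i$ having the parity of $i$.

Consider the first $\lfloor\lambda/\delta\rfloor$ searches, where $\lambda>0$ is a small constant. By Kolmogorov's inequality and a union bound, with probability at least $1/2$ they are all typical and satisfy $|\tau_i-6i|\le1$. The cycle then lasts for $\Omega(1/\delta)$ units, which is $\Omega(\delta^{-2})$ stages. This proves part (a).

### C. A Timed Rule

Each agent now times its own searches. As a receiver, it takes aspiration $11-e$, where $e$ is the overrun of its last search. It takes $13$ if that choice is inadmissible. A search ending at deal $0$ is assigned overrun zero.

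The receiver of deal $i$ was the proposer of deal $i-1$. While all searches are typical, the rule therefore gives
$$h_i=10-e_{i-4}\quad(i\ge3),\qquad e_{-1}=e_0=0.$$
The errors in (4) telescope:
$$\tau_i=\bar\tau_i+e_i+e_{i-2},\qquad(\bar\tau_1,\bar\tau_2,\dots)=(6,12,16,22,26,32,\dots).$$
Consecutive deals are thus at least two units apart, and the cycle continues until some search is atypical. By a union bound, with probability at least $1/2$ this takes $e^{\Omega(1/\delta)}$ searches. This proves part (b). ∎

## VII. Conclusion

The freedom that BLMA gives to negotiators affects its speed through what they can observe. In a fixed market with small concession steps, every blind rule converges in time polynomial in $1/\delta$. A private stopwatch is enough to make that time exponential, because it lets each agent cancel its own timing errors.

Three questions remain. We have proved a bound polynomial in the market size only for C-BLMA, and we do not know whether one holds with simultaneous concessions. For C-BLMA, the worst-case exponent of $1/\delta$ over blind rules lies between two and three. Finally, our upper bounds need $\delta$ small relative to $\epsilon$, so they do not cover the ratio $\epsilon=3\delta$ simulated in [1].
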